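# Learning an Unknown Diversity Measure from Clicks: Sharp Thresholds for Modular Dispersion Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a modular dispersion bandit, a recommender shows $K$ of $L$ items. Each item is clicked with probability equal to its relevance plus its total distance to the items above it. The original model takes the distance to be a fixed combination of known metrics. We keep the catalog fixed, but let relevance and distance be unknown and chosen by an adaptive adversary. We determine the cost of earning a fraction $\gamma$ of the reward of the best fixed list over $n$ rounds.

There is a sharp threshold $\gamma^*$. It equals $1-1/K$ for negative-type distances, which include the cosine distance, and $1/2$ for metrics. For fixed $K$ and $\gamma$, large $L$ and $n\ge L$, the minimax regret is, up to a factor $\log L$, of order $L$ below the threshold, $\min\{\sqrt{Ln},L^{3/2}\}$ at the threshold, $\min\{n,L^2\}$ between the threshold and one, and $\min\{n,L\sqrt n\}$ at one. For negative-type distances, an efficient algorithm also has unscaled regret $O(KL\log n)$ against the best list of $K-1$ items.

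## 1 Introduction

Users disagree about how much diversity they want, and also about which items are different. One viewer separates films by genre and another by language. An interactive recommender should learn both things from clicks.

Ding et al. (2021) introduced the Linear Modular Dispersion Bandit (LMDB) for this purpose. Its agent receives item features and a few metrics, and estimates their fixed weights. Their guarantee is relative to one quarter of the optimum. They observe offline ratios close to one with the cosine distance, and leave a better ratio in the bandit setting as future work.

We study the best achievable ratio when the distance itself must be learned. This distance has about $L^2/2$ entries, so learning it directly means showing most pairs of items. Learning relevance alone costs only order $L$. We show that the quadratic cost can be avoided up to an exact approximation ratio, and no further.

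Our contributions, all for a fixed catalog and a fixed comparison list, are as follows:

1. We give an efficient algorithm with $\gamma$-regret $O(L/(\gamma^*-\gamma))$ for every $\gamma<\gamma^*$ and every horizon, and $O(\sqrt{KLn})$ at $\gamma^*$. It needs no features and no stationarity.
2. For fixed $K$, large $L$ and $n\ge L$, we determine the minimax regret against adaptive users for every fixed $\gamma$, up to a factor $\log L$. As $\gamma$ crosses $\gamma^*$, the long-run cost jumps from $L$ to $L^{3/2}$ to $L^2$. The lower bounds use no complexity assumption.
3. For negative-type distances, we show that one extra slot removes the approximation factor and makes the adversarial regret logarithmic in $n$.

## 2 Related Work

### Diversified Recommendation

For a known metric, Borodin, Lee, and Ye (2012) obtain ratio $1/2$. For a known negative-type distance, Cevallos, Eisenbrand, and Zenklusen (2016, 2017) obtain $1-O(1/K)$. They also prove the concavity that we use, and give an integrality-gap example with ratio $1-1/K$. Our contribution concerns learning rather than the offline ratio.

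Our gradient inequality for metrics is related to one-sided smoothness (Ghadiri, Santiago, and Shepherd 2021). Hiding a few long distances is a standard idea in metric query lower bounds (Indyk 1999). We round with the design of Sampford (1967) and one additional item. Gabler (1981) proved a related variance inequality for that design. Random arrival times go back to Owen (1972).

### Interactive Recommendation

Feedback on marginal gains has been studied for submodular utilities (Radlinski, Kleinberg, and Joachims 2008; Yue and Guestrin 2011), whereas dispersion is supermodular. Ann, Hwang, and Oh (2026) learn the weight of a given diversity function. Like LMDB, their model benefits from features but does not learn an arbitrary distance.

Without diversity, the minimax semi-bandit regret is of order $\sqrt{KLn}$ (Audibert, Bubeck, and Lugosi 2014). We use their square-root regularizer. Treating pairs as coordinates of a linear bandit gives regret $\tilde O(L\sqrt n)$ for fixed $K$ (Bubeck, Cesa-Bianchi, and Kakade 2012), which is uninformative for $n\le L^2$. General conversions of greedy algorithms give $n^{2/3}$ approximate regret from aggregate feedback (Niazadeh et al. 2021).

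Foster et al. (2016) use a multiplicative slack and a log-barrier to obtain small regret. Bhaskara et al. (2023) obtain small regret from extra probes in a different model.

## 3 Problem Formulation

Let $E=\{1,\dots,L\}$, $2\le K\le L$ and $k=K-1$. A *distance* is a symmetric function $h\ge0$ on $E\times E$ with zero diagonal, and $H$ denotes its matrix. Given relevance scores $w\ge0$, the utility of a set is
$$F(S)=\sum_{a\in S}w(a)+V(S),\qquad V(S)=\sum_{\{a,b\}\subseteq S}h(a,b).$$
We write $h(a,S)=\sum_{b\in S}h(a,b)$.

**Distance Classes.** A distance is a *metric* if it satisfies the triangle inequality. It has *negative type* if $v^THv\le0$ whenever $\sum_av_a=0$. Examples of negative type are the cosine, Euclidean, $\ell_1$ and Jaccard distances, and their nonnegative combinations. We fix one class and set
$$(\gamma^*,c^*)=\begin{cases}(1-1/K,\ K/k)&\text{for negative type},\\ (1/2,\ K/(2k))&\text{for metrics}.\end{cases}$$

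**Relaxation.** We use fractional lists of total mass $k$, one less than the list length:
$$X=\Big\{x\in[0,1]^L:\sum_ax_a=k\Big\},\qquad Q(x)=\tfrac12x^THx.$$
Let $u=(k/L)\mathbf 1$. For a $K$-set $O$, let $y_O=(k/K)\mathbf 1_O$. Both lie in $X$. For negative-type distances, $Q$ is concave on $X$.

**Rounding.** For $x\in X$ with positive coordinates, let $\mu(S)=\prod_{a\in S}x_a\prod_{a\notin S}(1-x_a)$. Draw a $k$-set $A$ and an item $e\notin A$ with
$$\mathbb P(A=S,\ e=j)=\mu(S)\,x_j/Z,\tag{1}$$
where $Z>0$ normalizes. The recommended set is $B=A\cup\{e\}$.

**Theorem 1.** *Let $h$ belong to the chosen class and let $x\in X$ have positive coordinates. Put $r=\mathbb EF(B)$ and $g=w+c^*Hx$.*

*(i) We have $\mathbb P(a\in A)=x_a$, and for $a\ne b$,*
$$\mathbb P(a,b\in A)+(1-x_a)\,\mathbb P(a\in A,\ e=b)=x_ax_b\le\mathbb P(a,b\in B).\tag{2}$$

*(ii) We have $\mathbb EV(B)\ge(K/k)\,Q(x)$.*

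*(iii) We have $\langle g,x\rangle\le2r$, and for every $K$-set $O$,*
$$\gamma^*F(O)-r\le\langle g,\,y_O-x\rangle.\tag{3}$$

By (3), reaching the ratio $\gamma^*$ requires only the $L$ coordinates of $g$. Identity (2) will let us estimate them from the recommended list itself. All proofs are in the Appendix.

## 4 Modular Dispersion Bandit with an Unknown Distance

The agent knows $L$, $K$, the horizon $n$ and the distance class. In round $t$, the user chooses a hidden pair $(w_t,h_t)$, with $h_t$ in the class. The choice may depend on all earlier lists and clicks. We require $w_t(a)+h_t(a,S)\le1$ whenever $|S|\le k$.

The agent shows an ordered list $B_t$ of $K$ distinct items. If $S$ is the set of items above $a$, then $a$ receives an independent click $Y_a\in\{0,1\}$ with mean $w_t(a)+h_t(a,S)$. The agent sees only the clicks, whose expected number is $F_t(B_t)$. The $\gamma$-regret is
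$$R^\gamma(n)=\max_{|O|=K}\ \mathbb E\sum_{t=1}^n\big[\gamma F_t(O)-F_t(B_t)\big].$$

Let $\mathcal R^\gamma(n,L)$ be its infimum over agents of the supremum over users. It is nondecreasing in $n$, because a user may *leave* by setting $w_t=h_t=0$ from some round on.

The click model is that of LMDB. Unlike LMDB, we do not allow the candidate set to change between rounds.

## 5 Learning Algorithm

The algorithm runs mirror ascent on fractional lists. It orders each list at random, which separates relevance from distance without changing the expected reward.

**Algorithm 1.** The inputs are $c\in[0,2]$, a step size $\lambda$, a convex domain $X'\subseteq X$, and a regularizer $\Psi$ with Bregman divergence $D$. Start at $x=u$ and repeat:

1. Draw $(A,e)$ from (1), and independent uniform $U_b\in[0,1]$ for $b\in B$.
2. Show $B$ in increasing order of $U_b$ and observe the clicks.
3. Set $\hat g_a=0$ for $a\notin A$. For $a\in A$, set $\hat g_a=W_aY_a/x_a$, where
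$$W_a=1+(12c-6)\big(U_a-\tfrac12\big)-6c\,x_a\big(\mathbf 1\{U_e<U_a\}-U_a\big).$$
4. Replace $x$ by $\arg\max_{x'\in X'}\{\lambda\langle\hat g,x'\rangle-D(x',x)\}$.

Step 1 takes $O(LK)$ arithmetic operations, by dynamic programming on prefix and suffix products of the polynomials $1-x_a+x_az$. Our regularizers are separable, so Step 4 is a search for one Lagrange multiplier.

**Lemma 1.** *Conditionally on the past, $\mathbb E\hat g=w+cHx$ and $|W_a|\le22$. Moreover, with $g$ and $r$ as in Theorem 1, the numbers $m_a=\mathbb E[\mathbf 1\{a\in A\}Y_a]$ satisfy*
$$\sum_am_a\le r,\qquad m_a/x_a\le g_a+m_a.\tag{4}$$

## 6 Regret Analysis

We begin with bounds whose constants do not depend on $K$.

**Theorem 2.** *For either distance class:*

*(a) For $0<\gamma<\gamma^*$, Algorithm 1 can be tuned so that $R^\gamma(n)\le3872\,L/(\gamma^*-\gamma)$ for all $n$.*

*(b) Given $n$, it can be tuned so that $R^{\gamma^*}(n)\le125\sqrt{KLn}$.*

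*(c) If $0<\gamma<1$, $L\ge256K/\gamma^2$ and $n\ge L/(K(1-\gamma)^2)$, then $\mathcal R^\gamma(n,L)\ge2^{-16}\gamma^4L/(1-\gamma)$. This holds even if $h_t=0$ is known.*

For negative type and $1/2\le\gamma\le1-2/K$, parts (a) and (c) match up to an absolute constant. In this range, an unknown and changing distance costs only a constant factor more than having no diversity term at all.

Our main result covers every ratio.

**Theorem 3.** *Fix a distance class, $K\ge2$ and $\gamma\in(0,1]$. For all sufficiently large $L$ and all $n\ge L$,*
$$\mathcal R^\gamma(n,L)=\begin{cases}\Theta(L),&\gamma<\gamma^*,\\ \tilde\Theta\big(\min\{\sqrt{Ln},\,L^{3/2}\}\big),&\gamma=\gamma^*,\\ \tilde\Theta\big(\min\{n,\,L^2\}\big),&\gamma^*<\gamma<1,\\ \tilde\Theta\big(\min\{n,\,L\sqrt n\}\big),&\gamma=1.\end{cases}$$
*Constants depend only on $K$ and $\gamma$. The tilde hides at most a factor $\log L$, and can be dropped for $n\le L^2$.*

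Above the threshold, a stationary user already forces linear regret for order $L^2$ rounds. In the negative-type class, her distance is a scaled cosine distance. The lower bound at the threshold uses a user who reacts to the agent. For $\gamma\ge\gamma^*$ and $n>L^2$, the upper bounds use other algorithms, which take $L^{O(K)}$ time per round.

Finally, one extra slot removes the approximation factor.

**Theorem 4.** *For negative-type distances, Algorithm 1 can be tuned, without knowing $n$, so that every set $O$ of $K-1$ items satisfies*
$$\mathbb E\sum_{t=1}^n\big[F_t(O)-F_t(B_t)\big]\le1936\,KL\log n+K.$$
*If $L\ge1024K$ and $n\ge KL$, every agent has worst-case regret $\Omega(KL)$ against this benchmark.*

## 7 Conclusion and Future Work

An unknown distance can be exploited at a cost linear in the catalog size exactly when the target ratio is below $1-1/K$ for negative type, or below $1/2$ for metrics. Three questions remain open: the sharp dependence on $K$ at and above the threshold, the regret at the threshold for stationary users, and the effect of changing candidate sets.

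## Appendix A: Proofs of Theorem 1 and Lemma 1

**Part (i).** For a $k$-set $S$, let $\sigma(S)=\sum_{j\notin S}x_j=\sum_{j\in S}(1-x_j)$. Then $\mathbb P(A=S)=\mu(S)\sigma(S)/Z$. If $b\in S$, $j\notin S$ and $S'=S-b+j$, then
$$\mu(S)(1-x_b)x_j=\mu(S')x_b(1-x_j).$$
Fix a set $T$ with $b\notin T$, and sum over all $S\supseteq T+b$ and $j\notin S$. On the right, $S'$ ranges over $k$-sets that contain $T$ but not $b$, and $j$ ranges over $S'\setminus T$. Hence
$$(1-x_b)\mathbb P(T+b\subseteq A)=x_b\mathbb P(T\subseteq A,\,b\notin A)-\sum_{a\in T}(1-x_a)\,\mathbb P(T\subseteq A,\,e=b).$$
Taking $T=\emptyset$ gives $\mathbb P(b\in A)=x_b$. Taking $T=\{a\}$ then gives the equality in (2). The inequality holds because the two events on the left of (2) are disjoint and imply $a,b\in B$.

**Part (ii).** For a $K$-set $S$ and $j\in S$, (1) can be written as
$$\mathbb P(B=S,\,e=j)=\frac{\mu(S)(1-x_j)}Z,\qquad \mathbb P(B=S)=\frac{\mu(S)(K-x(S))}Z,\tag{5}$$
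where $x(S)=\sum_{a\in S}x_a$. Let $\omega_{ab}$ be the sum of $\mu(S)/Z$ over $K$-sets containing $a$ and $b$. Then $\mathbb P(a\in A,e=b)=(1-x_b)\omega_{ab}$, so (2) gives
$$\mathbb P(a,b\in B)=\mathbb P(a,b\in A)+(2-x_a-x_b)\omega_{ab}=x_ax_b+(1-x_ax_b)\omega_{ab}.$$
Therefore
$$\mathbb EV(B)-Q(x)=\sum_{|S|=K}\frac{\mu(S)}Z\sum_{\{a,b\}\subseteq S}(1-x_ax_b)h(a,b).\tag{6}$$

In both classes, $|T|\,h(b,T)\ge V(T)$. For negative type, apply the definition to $v=\mathbf 1_T-|T|\mathbf 1_{\{b\}}$. For metrics, summing triangle inequalities gives the stronger bound
$$(|T|-1)\,h(b,T)\ge V(T)\quad\text{for every }b\in E.\tag{7}$$
Thus $V(T)/|T|$ cannot decrease when an item is added, and $V(T)\le|T|V(S)/K$ for $T\subseteq S$.

Let $T$ keep each $a\in S$ independently with probability $x_a$. Taking expectations gives $\sum_{\{a,b\}\subseteq S}x_ax_bh(a,b)\le x(S)V(S)/K$. The inner sum in (6) is therefore at least $(K-x(S))V(S)/K$. By (5), $\mathbb EV(B)-Q(x)\ge\mathbb EV(B)/K$, which is (ii).

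**Part (iii).** Let $G(x)=\langle w,x\rangle+(K/k)Q(x)$. Parts (i) and (ii) give $G(x)\le r$.

For negative type, $G$ is concave on $X$ with gradient $g$, and $G(y_O)=(k/K)F(O)$. This proves (3). Also $\langle g,x\rangle\le2G(x)\le 2r$.

For metrics, $\langle g,x\rangle=G(x)\le r$. By (7),
$$\langle g,y_O\rangle=\frac kK\sum_{a\in O}w(a)+\frac12\sum_bx_bh(b,O)\ge\frac12F(O).\qquad\blacksquare$$

**Proof of Lemma 1.** Condition on $(A,e)$ with $a\in A$. Given $U_a$, the indicators $I_b=\mathbf 1\{U_b<U_a\}$, $b\ne a$, are independent with mean $U_a$. Since $\mathbb E[U_a(U_a-\frac12)]=\frac1{12}$ and $\mathbb E[U_a(1-U_a)]=\frac16$,
$$\mathbb EW_a=1,\qquad\mathbb E[W_aI_b]=c\quad(b\in A-a),\qquad\mathbb E[W_aI_e]=c(1-x_a).$$
Thus $\mathbb E[W_aY_a\mid A,e]=w(a)+c\,h(a,A)+c(1-x_a)h(a,e)$. Averaging with (2) proves unbiasedness. Also $|W_a|\le1+|6c-3|+6c\le22$.

The first inequality in (4) is immediate. For the second, let $\beta_a=\frac12\mathbb E[\mathbf 1\{a\in A\}h(a,e)]$, so that $\beta_a\le m_a$. Each other displayed item precedes $a$ with probability $1/2$. Hence (2) gives $m_a=x_a[w(a)+\frac12(Hx)_a+\beta_a]$. Now use $c^*\ge1/2$. $\blacksquare$

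## Appendix B: Proof of Theorem 2

Write $g_t$ and $r_t$ for the quantities of Theorem 1 in round $t$, conditional on the past. For a fixed comparator $O$, let $\mathrm{OPT}=\mathbb E\sum_tF_t(O)$ and $\mathrm{ALG}=\mathbb E\sum_tF_t(B_t)$.

For $y\in X'$, optimality in Step 4 gives
$$\lambda\langle\hat g_t,y-x_{t+1}\rangle\le D(y,x_t)-D(y,x_{t+1})-D(x_{t+1},x_t).$$
Summing over rounds,
$$\sum_t\langle\hat g_t,y-x_t\rangle\le\frac{D(y,u)}\lambda+\sum_t\Lambda_t,\qquad\Lambda_t=\sup_{x'}\Big\{\langle\hat g_t,x'-x_t\rangle-\frac{D(x',x_t)}\lambda\Big\}.\tag{8}$$
Our regularizers are symmetric, so $D(y,u)=\Psi(y)-\Psi(u)$ on $X'$.

**Parts (a) and (b).** For $\varepsilon\in(0,1]$, take
$$c=c^*,\quad X'=\{x\in X:x\ge\varepsilon u\},\quad\Psi(x)=-2\sum_a\sqrt{x_a},\quad\lambda=\frac\varepsilon{484}\sqrt{\frac kL}.$$
Then $D(y,u)/\lambda\le2\sqrt{kL}/\lambda=968L/\varepsilon$.

In one coordinate the divergence is $(\sqrt{x'}-\sqrt x)^2/\sqrt x$. For $z\sqrt x<1$,
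$$\sup_{x'\ge0}\Big\{z(x'-x)-\frac{(\sqrt{x'}-\sqrt x)^2}{\sqrt x}\Big\}=\frac{z^2x^{3/2}}{1-z\sqrt x}.$$
On $X'$ we have $\lambda|\hat g_a|\sqrt{x_a}\le\sqrt\varepsilon/22\le1/2$. Therefore
$$\Lambda_t\le2\varepsilon\sum_{a\in A}Y_a\sqrt{u_a/x_a}\le\varepsilon\sum_{a\in A}Y_a(1+u_a/x_a).$$
By (4), the conditional mean of $\Lambda_t$ is at most $2\varepsilon r_t+\varepsilon\langle g_t,u\rangle$.

Take $y=(1-\varepsilon)y_O+\varepsilon u$ in (8). The terms in $\langle g_t,u\rangle$ cancel, leaving
$$\mathbb E\sum_t\big[(1-\varepsilon)\langle g_t,y_O-x_t\rangle-\varepsilon\langle g_t,x_t\rangle\big]\le968L/\varepsilon+2\varepsilon\,\mathrm{ALG}.$$
Theorem 1(iii) gives $(1-\varepsilon)\gamma^*\mathrm{OPT}\le(1+3\varepsilon)\mathrm{ALG}+968L/\varepsilon$. Hence
$$\mathrm{ALG}\ge(\gamma^*-4\varepsilon)\,\mathrm{OPT}-968L/\varepsilon.$$
For (a), take $\varepsilon=(\gamma^*-\gamma)/4$. For (b), use $\mathrm{OPT}\le Kn$ and $\varepsilon=\sqrt{242L/(Kn)}$. If this value exceeds one, the trivial bound $Kn$ suffices.

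**Part (c).** All our lower bounds use the chain rule for relative entropy, Pinsker's inequality, and the following bound for Bernoulli laws:
$$(1-\delta)q\le p\le q\le\tfrac12\quad\Longrightarrow\quad\mathrm{kl}(p,q)\le\delta^2.\tag{9}$$
It follows from $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

Let $\delta=\min\{1,8(1-\gamma)/\gamma\}$ and $n_0=\lfloor\gamma^2L/(256K\delta^2)\rfloor\ge1$. First suppose $n\le n_0$. Make each item *good* independently with probability $2K/L$. Set $h=0$, with $w=1/2$ on good items and $w=(1-\delta)/2$ on bad items. The number of good items has median $2K$, so $\mathbb E\max_OF(O)\ge\frac K2(1-\delta+\delta/2)$.

Let $T_a$ count the displays of $a$, and let $\tau_a=\mathbb E[T_a\mid a\text{ bad}]$. Then $\sum_a\tau_a\le2nK$. By (9) and Pinsker's inequality,
$$\mathbb E[T_a\mid a\text{ good}]\le\tau_a+n\delta\sqrt{\tau_a/2}.$$
By Cauchy–Schwarz, the expected number of good displays is at most
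$$nK\big(4K/L+2\delta\sqrt{nK/L}\big)\le nK\gamma/4.$$
The average regret is therefore at least
$$\frac{nK}2\Big[\frac{\gamma\delta}4-(1-\gamma)(1-\delta)\Big]\ge\frac{nK\gamma\delta}{16}.$$
By monotonicity, for every $n$,
$$\mathcal R^\gamma(n,L)\ge\min\{n,n_0\}\,K\gamma\delta/16.\tag{10}$$
Under the hypotheses of (c), $n\ge n_0\ge\gamma^2L/(512K\delta^2)$. Using $\delta\le8(1-\gamma)/\gamma$ gives the claim. $\blacksquare$

## Appendix C: Proof of Theorem 3

The case $\gamma<\gamma^*$ follows from Theorem 2(a) and (10). For $n\le L^2$, the other upper bounds follow from Theorem 2(b) and the trivial bound $Kn$.

For longer horizons we use exponential weights on $K$-sets. Let $q_1$ be uniform and $q_{t+1}(O)\propto q_t(O)e^{\lambda\hat\Gamma_t(O)}$. If $\lambda|\hat\Gamma_t|\le1$, the standard potential argument with $e^z\le1+z+z^2$ gives
$$\sum_t\big[\hat\Gamma_t(O)-\mathbb E_{q_t}\hat\Gamma_t\big]\le\frac{K\log L}\lambda+\lambda\sum_t\mathbb E_{q_t}\hat\Gamma_t^2.\tag{11}$$

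### C.1 The Upper Bound $O(L^{3/2}\log L)$ at the Threshold

At $\gamma^*$, inequality (3) leaves no slack to pay for estimation variance. We create slack by slowly learning the distances between frequently shown items, and occasionally exploiting them.

Let $\delta=1/(8K)$, $p=L^{-1/2}$, $\varepsilon=\delta p$ and $\lambda=\lambda_0L^{-3/2}$. The constants $\theta,\lambda_0\in(0,1]$ are chosen below. The letter $C$ denotes constants that depend only on $K$, and not on $\theta$ or $\lambda_0$. We omit the round index.

**Recommendation.** Given $q$, let $q_a$ and $q_{ab}$ be its inclusion probabilities. Put
$$\bar y=\mathbb E_qy_O,\qquad x=(1-\varepsilon)\bar y+\varepsilon u,\qquad M=1+5\delta p+(1+\delta)^2p.$$
Then $q_a\le4x_a$ and $x_a\ge\varepsilon/L$. Let $g$ and $r$ be as in Theorem 1 for this $x$.

With probability $(1+5\delta p)/M\ge1/2$, run Steps 1–2 of Algorithm 1. We call this a *rounding round*. Otherwise show a set drawn from $q$ and put $\hat\Gamma=0$. The expected reward of the round is
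$$\big[(1+5\delta p)\,r+(1+\delta)^2p\,\mathbb E_qF\big]/M.\tag{12}$$

**An Optimistic Utility.** Let $d(a)=(Hx)_a/k$, so that $d(a)\le g_a$. In both classes $\sqrt h$ satisfies the triangle inequality, since for negative type it is Euclidean (Schoenberg 1938). Minkowski's inequality with weights $x/k$ gives
$$\big|\sqrt{h(a,b)}-\sqrt{d(a)}\big|\le\sqrt{d(b)}.\tag{13}$$

Call $b$ *light* if $x_b<\theta/L$, and *heavy* otherwise. In each pair that contains a light item, designate one light item $b$, and replace $h(a,b)$ by
$$\tilde h(a,b)=(1+\delta)d(a)+(1+1/\delta)d(b).$$
Let $f$ be the resulting utility. Applying (13) in both directions gives $h(a,b)\le\tilde h(a,b)\le(1+\delta)^2h(a,b)+Cd(b)$. Light items have $q_b\le4\theta u_b$, so
$$f\ge F,\qquad\mathbb E_qf\le(1+\delta)^2\mathbb E_qF+C\theta\langle g,u\rangle.\tag{14}$$

**Estimation.** In a rounding round, Step 3 with $c=c^*$, $c=0$ and $c=1$ gives unbiased estimates of $g$, $w$ and $w+kd$, and hence of $d$. For heavy items $a<b$, let $\pi_{ab}=\mathbb P(a,b\in B)$. By (2), $\pi_{ab}\ge\theta^2/L^2$. The computation in Lemma 1 shows that
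$$\hat h(a,b)=6\cdot\mathbf 1\{a,b\in B\}\,Y_a\big(\mathbf 1\{U_b<U_a\}-U_a\big)/\pi_{ab}$$
is unbiased for $h(a,b)$. Substituting these estimates gives an unbiased estimate $\hat\Gamma$ of
$$\Gamma(O)=\langle g,y_O\rangle+p\,f(O).$$
It satisfies $|\hat\Gamma|\le C(L/\varepsilon+pL^2/\theta^2)\le C\theta^{-2}L^{3/2}$.

**Variance.** Each $\hat\Gamma(O)$ is a sum of at most $C$ item and pair terms. So in a rounding round,
$$\mathbb E\,\mathbb E_q\hat\Gamma^2\le C\sum_a\frac{q_am_a}{x_a^2}+C\theta^{-2}L\sum_{a<b\text{ heavy}}q_{ab}\,\mathbb E[Y_a\mid a,b\in B].\tag{15}$$
By (4), the first sum is at most $4(L\langle g,u\rangle+r)$. We show that the second sum is at most $Cr$.

Let $\nu$ be the law on $K$-sets proportional to $\mu$. Independent Bernoulli variables conditioned on their sum are negatively associated (Joag-Dev and Proschan 1983). In particular, $\nu(j\in S\mid a,b\in S)\le\nu(j\in S)$ for distinct $a,b,j$. By (5), the law of $B$ is $\nu$ reweighted by $K-x(S)\in[1,K]$. Thus
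$$\mathbb P(j\in B\mid a,b\in B)\le K^2\,\mathbb P(j\in B).$$
By (13), $h(a,j)\le2g_a+2g_j$. Consequently
$$\mathbb E[Y_a\mid a,b\in B]\le C\Big(g_a+g_b+\mathbb E\sum_{j\in B}g_j\Big).$$
Inequality (13) also gives $d(e)\le2h(e,j)+2d(j)$ for any $j\in A$. Hence $g_e\le C\big(F(B)+\sum_{j\in A}g_j\big)$, and
$$\mathbb E\sum_{j\in B}g_j\le C(r+\langle g,x\rangle)\le Cr.$$
Finally, $\sum_{a<b}q_{ab}=\binom K2$ and $\sum_{a<b}q_{ab}(g_a+g_b)\le4k\langle g,x\rangle\le Cr$. So (15) becomes
$$\mathbb E\,\mathbb E_q\hat\Gamma^2\le C\theta^{-2}L\,\big(r+\langle g,u\rangle\big).\tag{16}$$

**Regret.** We have $x-\bar y=\varepsilon(u-\bar y)$ and $\langle g,\bar y\rangle\le2\langle g,x\rangle\le4r$. By (3) and (14),
$$\Gamma(O)-\mathbb E_q\Gamma\ge(\gamma^*+p)F(O)-(1+4\delta p)r-(1+\delta)^2p\,\mathbb E_qF+p(\delta-C\theta)\langle g,u\rangle.$$
Choose $\theta$ so that $C\theta\le\delta/2$. Then choose $\lambda_0$ so that $\lambda|\hat\Gamma|\le1$ and $\lambda$ times the right side of (16) is at most $\frac12\delta p(r+\langle g,u\rangle)$. Both constants depend only on $K$.

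Take expectations in (11) and divide by the probability of a rounding round. The terms in $\langle g,u\rangle$ can be dropped, and (12) gives
$$(\gamma^*+p)\,\mathrm{OPT}\le M\cdot\mathrm{ALG}+\frac{2K\log L}\lambda.$$
Since $M\le1+p(1+1/K)$ and $\gamma^*\le1-1/K$, we have $\gamma^*M\le\gamma^*+p$. Hence $R^{\gamma^*}(n)=O(L^{3/2}\log L)$ for every $n$.

### C.2 Upper Bounds Above the Threshold

This part is the standard linear bandit argument. The utility $F(O)$ is linear in the indicator vector $\phi_O$ of the items and pairs in $O$. We work in the span of these vectors, which has dimension at most $L^2$. By Kiefer and Wolfowitz (1960), some distribution $q_0$ has a second-moment matrix $\Sigma_0$ with $\phi_O^T\Sigma_0^{-1}\phi_O\le L^2$ for all $O$.

For $\varepsilon\le1/2$, draw $B$ from $(1-\varepsilon)q+\varepsilon q_0$. Let $\Sigma$ be the second-moment matrix of this mixture, and let $Y\le K$ be the number of clicks. Then $\hat\Gamma(O)=Y\phi_O^T\Sigma^{-1}\phi_B$ is unbiased for $F(O)$, and $|\hat\Gamma|\le KL^2/\varepsilon$. Also
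$$\mathbb E\,\mathbb E_q\hat\Gamma^2\le2\,\mathbb E\big[Y^2\phi_B^T\Sigma^{-1}\phi_B\big]\le2KL^2\min\{K,\ \mathbb EY/\varepsilon\}.$$

For $\gamma<1$, take $\lambda=\varepsilon^2/(2KL^2)$. Since $\mathbb E_qF\le(1+2\varepsilon)\mathbb EY$, (11) gives
$$\mathrm{OPT}\le(1+3\varepsilon)\mathrm{ALG}+2K^2L^2\varepsilon^{-2}\log L.$$
The choice $\varepsilon=(1-\gamma)/3$ yields $R^\gamma(n)=O(L^2\log L)$.

For $\gamma=1$, take $\lambda=\varepsilon/(KL^2)$. Then $R^1(n)\le K^2L^2\varepsilon^{-1}\log L+3\varepsilon Kn$. The choice $\varepsilon=L\sqrt{(\log L)/n}$ yields $O(L\sqrt{n\log L})$. If this $\varepsilon$ exceeds $1/2$, use the trivial bound.

### C.3 Lower Bounds At and Above the Threshold

Let $w=0$, $s=1/(4k)$ and $\kappa^*=1/\gamma^*-1$. For a $K$-set $O$, $0\le\kappa\le\kappa^*$ and $0\le\delta\le1$, define for $a\ne b$
$$h_O^{\kappa,\delta}(a,b)=s\cdot\begin{cases}1+\kappa,&\text{both items are in }O,\\1,&\text{exactly one is in }O,\\1-\delta,&\text{neither is in }O.\end{cases}$$
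For $\kappa\le1$ this is a metric. For $\kappa\le1/k$ it is $s$ times a cosine distance. Indeed, the required Gram matrix is block diagonal with blocks $(1+\kappa)I-\kappa\mathbf 1\mathbf 1^T$ and $(1-\delta)I+\delta\mathbf 1\mathbf 1^T$, both positive semidefinite. All click probabilities are at most $1/2$, and $F(O)=(1+\kappa)K/8$.

Draw $O$ uniformly. Call a list a *hit* if it contains at least two items of $O$. A fixed list meets $O$ with probability at most $K^2/L$, and is a hit with probability at most $\zeta=K^4/L^2$.

**Above the Threshold.** Consider the stationary user $h_O^{\kappa,0}$, and a reference user whose distances all equal $s$. Their click laws differ only on hits. By (9), the divergence of the reference history from the true history, averaged over $O$, is at most $K\kappa^2n\zeta$.

By Pinsker's inequality, the expected fraction of hits is at most $\zeta+\kappa\sqrt{Kn\zeta}$. The average regret is therefore at least
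$$\frac{nK}8\Big[\gamma(1+\kappa)-1-\kappa\big(\zeta+\kappa\sqrt{Kn\zeta}\big)\Big].$$

If $\gamma>\gamma^*$, take $\kappa=\kappa^*$. Then $\gamma(1+\kappa)-1$ is a positive constant. So the regret is $\Omega(n)$ for large $L$ and $n\le c_0L^2$, where $c_0>0$ depends on $K$ and $\gamma$. Monotonicity gives $\Omega(\min\{n,L^2\})$.

If $\gamma=1$ and $n\ge L^2$, take $\kappa=1/(4\sqrt{Kn\zeta})\le\kappa^*$. For large $L$, the regret is at least $nK\kappa/16=\Omega(L\sqrt n)$.

**At the Threshold.** Suppose $L\le n\le L^2/(8K^4)$ and $L\ge16K^2$. Set $\delta=\sqrt{L/(8K^3n)}$. The user has distance $h_O^{\kappa^*,\delta}$ and leaves after the first hit.

While she stays, $\gamma^*F(O)=K/8$. A list that is not a hit earns at most $K/8$, and a list disjoint from $O$ earns $(1-\delta)K/8$. Let $\mathcal E_O$ be the event that no list is a hit and at most $n/2$ lists meet $O$. The first hit earns at most $K$, so the regret is at least
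$$\frac{n\delta K}{16}\,\mathbb P(\mathcal E_O)-K.$$

The event $\mathcal E_O$ has the same probability under the stationary user $h_O^{0,\delta}$, since the two users agree until a hit. Compare this stationary user with a reference user whose distances all equal $s(1-\delta)$. Their click laws differ only on lists that meet $O$. By (9), the average divergence is at most $nK^3\delta^2/L=1/8$. The average total variation distance is thus at most $1/4$.

Under the reference user, the lists are independent of $O$. A union bound and Markov's inequality show that $\mathcal E_O$ fails with probability at most $n\zeta+2K^2/L\le1/4$. Hence $\mathbb P(\mathcal E_O)\ge1/2$ on average under the true user, and
$$\mathcal R^{\gamma^*}(n,L)\ge\frac{n\delta K}{32}-K=\Omega(\sqrt{Ln}).$$
Monotonicity gives $\Omega(L^{3/2})$ for all larger $n$. $\blacksquare$

## Appendix D: Proof of Theorem 4

Take
$$c=1,\quad\lambda=\frac1{968K},\quad X'=X\cap(0,1)^L,\quad\Psi(x)=-\sum_a\big[\log x_a+\log(1-x_a)\big].$$
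Then $\hat g_t$ is unbiased for the gradient of $G_t(x)=\langle w_t,x\rangle+Q_t(x)$, which is concave on $X$.

For the regularizer $-\log x$ in one coordinate,
$$\sup_{x'}\{z(x'-x)-D(x',x)\}=-zx-\log(1-zx)\le(zx)^2\quad\text{if }|zx|\le\tfrac12.$$
The regularizer $-\log(1-x)$ gives the same bound with $1-x$ in place of $x$. The divergence of $\Psi$ dominates each of the two, and $\lambda|\hat g_a|x_a\le22\lambda\le1/2$. Using the nearer endpoint in each coordinate,
$$\Lambda_t\le\lambda\sum_a\hat g_a^2\min\{x_a,1-x_a\}^2\le\frac1K\sum_{a\in A}(1-x_a)Y_a.$$
The last step uses $\min\{1,(1-x)/x\}^2\le2(1-x)$.

By (5), $\mathbb P(e=a\mid B)\ge(1-x_a)/K$ for $a\in B$. The conditional mean of $\Lambda_t$ is therefore at most
$$\frac1K\mathbb E\Big[\sum_{a\in B}(1-x_a)w_t(a)+V_t(B)\Big]\le\mathbb Ew_t(e)+\frac{\mathbb EV_t(B)}K\le r_t-G_t(x_t).$$
The last inequality follows from Theorem 1(i) and (ii). In words, the reward of the extra item pays for the variance of the estimator.

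Concavity and (8) now give, for every $y\in X'$,
$$\mathbb E\sum_t\big[G_t(y)-r_t\big]\le968K\,D(y,u).$$
Take $y=(1-1/n)\mathbf 1_O+u/n$. Then $y_a\ge u_a/n$ and $1-y_a\ge(1-u_a)/n$, so $D(y,u)\le2L\log n$. Also $G_t(y)\ge(1-1/n)F_t(O)\ge F_t(O)-K/n$. This proves the upper bound.

For the lower bound, note that when $h=0$ the best $K-1$ items earn at least $1-1/K$ times the reward of the best $K$ items. Apply Theorem 2(c) with $\gamma=1-1/K$. $\blacksquare$
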